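# The Limit of Deterministic Local Correlation Clustering on Bounded-Degree Graphs Is 1+√2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well disagreements can be minimized in correlation clustering when every vertex must choose its cluster deterministically, after a bounded number of rounds of communication along the + edges. Vertices have unique identifiers, and each has at most Δ positive neighbors. We show that the best approximation ratio achievable in a number of rounds depending only on Δ is $1+\sqrt2-\Theta(1/\Delta)$.

The lower bound comes from powers of a cycle and holds for all deterministic algorithms using $o(\log^* n)$ rounds. Most of our work goes into showing that no other example is worse by more than $O(1/\Delta)$. We do this with a parallel local search that does not require symmetry to be broken first. Where it cannot tell vertices apart, an inequality of Pollard from additive combinatorics forces the optimal clustering to make many mistakes as well.

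**Keywords:** clustering, approximation algorithm, local algorithm, lower bound

## 1. Introduction

Imagine that a large collection of records is spread over a network, and that each record knows which few others have been judged similar to it. We would like every record to work out its own cluster by exploring its surroundings, without global coordination or coin flips. How good can the resulting clustering be?

Specifically, we consider the problem of minimizing disagreements introduced by Bansal, Blum and Chawla (2004). Every pair of vertices is labeled + or −, and a clustering pays for each + pair that it separates and each − pair that it joins. Their algorithm *Cautious* achieves a large constant ratio using only singletons and "clean" clusters, which can be recognized from the neighborhoods of their members. Cohen-Addad et al. (2021) gave an algorithm of the same kind that needs only a constant number of rounds, and is deterministic when neighborhoods are compared exactly. We ask how far the constant can be lowered while remaining deterministic and local.

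Let $\rho=1+\sqrt2$, and suppose that every vertex has at most $\Delta\ge2$ positive neighbors. We prove two results.

- Every deterministic algorithm using $o(\log^* n)$ rounds has ratio at least $\rho-\rho/\Delta$ (Theorem 3).
- Some deterministic algorithm, whose number of rounds depends only on Δ, has ratio at most $\rho-1/(4\Delta)$ (Theorem 7).

The number of rounds in the second result grows very rapidly with Δ. The purpose of that algorithm is to locate the threshold.

To see where the constant comes from, let the + edges form a long cycle with increasing identifiers. Almost all vertices see the same picture. They must either stay alone or merge into a huge cluster, and staying alone costs twice the optimum. Now join each vertex to the $k$ nearest vertices on either side. The choices remain the same, but the optimum can use arcs of about $\sqrt2k$ vertices, and the loss tends to $\rho$.

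A general input can mix symmetric and asymmetric parts inside a single optimal cluster. We handle this by splitting the cluster into classes of indistinguishable vertices. Local search can collect one vertex from each class. The remaining cost is charged to mistakes that the symmetry forces on the optimum.

**Relation to earlier work:** Centralized algorithms now achieve ratios well below 2; see, for example, García-Soriano and Schohn (2026). In constantly many local rounds, Behnezhad et al. (2022) obtain $3+\varepsilon$ using randomness, and they report a ratio of 701 for the algorithm of Cohen-Addad et al. (2021). Unlike ours, those round bounds are independent of Δ. We know of no earlier deterministic algorithm with ratio below 3 for all Δ and a number of rounds independent of $n$.

Our lower bound uses the Ramsey method of Naor and Stockmeyer (1995) and Czygrinow et al. (2008), which gives a bound of 2 on ordinary cycles. For other uses of it, see Bamas and Esperet (2019) and Boudier et al. (2026). Göös et al. (2013) obtain tight bounds for many local problems from ordered graphs in which most vertices look alike. Their method passes to lifts of large girth, which destroys the triangles that matter here.

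Our local search builds on that of Cohen-Addad et al. (2024), who show that a clustering is 2-approximate if inserting any single cluster fails to improve it. The counting step in Lemma 12 is the elementary argument for the integer case of Pollard's (1974) inequality.

**Organization of this paper:** Section 2 gives definitions, and Section 3 proves the lower bound. Section 4 presents the algorithm and reduces its analysis to one lemma, which is proved in Section 5. Section 6 shows that $O(\log^* n)$ rounds suffice to pass the threshold.

## 2. Notation and Definitions

Let $G=(V,E)$ be the graph of + pairs. It has $n$ vertices and maximum degree at most Δ, and all distances are measured in it. Vertices have distinct identifiers from $\{1,\dots,\mathrm{poly}(n)\}$, by which we order them.

In an *$r$-round algorithm*, the output of a vertex is a function of its ball of radius $r$, including the identifiers. This is the deterministic LOCAL model. Each vertex marks some incident edges, and the clusters are the components of the marked edges. An algorithm that outputs cluster names can be put in this form with one more round, since splitting a cluster into its components adds no mistakes.

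Let $\sigma(x,y)=\pm1$ be the label of a pair. For $S\subseteq V$, let $\mathrm{pos}(S)$ and $\mathrm{neg}(S)$ count the + and − pairs inside $S$, and let $\mathrm{cut}(S)$ count the edges leaving it. Put
$$\sigma(S)=\mathrm{pos}(S)-\mathrm{neg}(S),\qquad c(S)=2\,\mathrm{neg}(S)+\mathrm{cut}(S).$$

For a clustering $P$, let $m_P$ be its number of mistakes and $P(x)$ the cluster of $x$. The other members of $P(x)$ are the *partners* of $x$, and $g(x)$ is the sum of $\sigma(x,y)$ over these partners. Fix an optimal clustering OPT. Then
$$m_P=|E|-\sum_{Q\in P}\sigma(Q)=\frac12\sum_{x}(\deg x-g(x)),\qquad m_{\rm OPT}=\frac12\sum_{A\in{\rm OPT}}c(A).\tag{1}$$

**LEMMA 1.** *Every cluster $A$ of OPT has diameter at most 2, and satisfies $|A|\le2\Delta+1$ and $c(A)\le\Delta|A|$.*

*Proof:* Each member has at least $(|A|-1)/2$ neighbors in $A$, or it would do better alone. This bounds $|A|$ and gives any two nonadjacent members a common neighbor. It also gives $\mathrm{neg}(A)\le\mathrm{pos}(A)$, so $c(A)$ is at most the sum of the degrees in $A$. □

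## 3. The Lower Bound

Let $C_n^k$ have vertex set $\mathbb Z_n$, with $i$ adjacent to $i\pm1,\dots,i\pm k$.

**LEMMA 2.** *On $C_n^k$ we have $m_{\rm OPT}\le(k+\frac12)n/\rho+O(k^2)$.*

*Proof:* Let $z=k+\frac12$, and let $\ell\ge k$ be the integer nearest to $\sqrt2z$. Cut the cycle into arcs of $\ell$ vertices and at most one shorter arc. A full arc and the boundary after it account for
$$\binom{k+1}2+\binom{\ell-k}2=\frac{z\ell}{\rho}+\frac{(\ell-\sqrt2z)^2-\frac12}{2}\le\frac{z\ell}\rho$$
mistakes. □

**THEOREM 3.** *Fix $\Delta\ge2$. Every deterministic algorithm using $o(\log^* n)$ rounds has approximation ratio at least $\rho-\rho/\Delta$ on graphs of maximum degree at most Δ. This holds even if it knows $n$ and the identifiers are $1,\dots,n$.*

*Proof:* Take $C_n^k$ with $k=\lfloor\Delta/2\rfloor$, and let $r$ be the number of rounds. A vertex sees an arc of $s=2rk+1$ vertices. Given $s$ identifiers, place them on such an arc in increasing order, and color them by the set of offsets that the middle vertex marks. This uses at most $4^k$ colors.

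Put $m=\log^* n$, so that $s=o(m)$. By the Ramsey bound of Erdős and Rado (1952), any $R$ identifiers contain $m$ whose $s$-subsets all have the same color, for some $R$ with $\log^*R=O(s+\log^*m)$. Hence $R=o(n)$. Remove such $m$-sets until fewer than $R$ identifiers remain. Place each set in increasing order on its own arc, and place the leftover identifiers arbitrarily.

In each arc, the middle $m'=m-2rk$ vertices mark the same offsets. If they mark none, at least $m'-2k$ of them are singletons, which gives at least $k(m'-2k)$ mistakes inside the arc. If they mark an offset $\pm j$, those congruent modulo $j$ share a cluster. This gives at least $\binom{\lfloor m'/k\rfloor}2-km'$ mistakes inside the arc, which exceeds $km$ for large $n$.

Thus the algorithm makes at least $(1-o(1))kn$ mistakes. By Lemma 2 its ratio is at least $\rho\cdot2k/(2k+1)\ge\rho-\rho/\Delta$. □

## 4. A Matching Local Algorithm

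The algorithm repeatedly inserts new clusters. Vertices that look alike must act together, so we only insert sets whose members all look different, which keeps simultaneous insertions disjoint. We first show that no step increases the cost (Lemma 4). Next we show that in some phase nothing changes near most optimal clusters (Lemma 5). Finally, we bound the cost on those clusters (Lemma 6).

### 4.1. VIEWS

Write $v\cdot i$ for the $i$th smallest neighbor of $v$, if it exists. For a *word* $w=i_1\dots i_\ell$ over $\{1,\dots,\Delta\}$, let $v\cdot w=v\cdot i_1\cdots i_\ell$. The empty word fixes $v$.

**DEFINITION 1.** *The **$r$-view** of $v$ records the words $w$ of length at most $r$ for which $v\cdot w$ is defined, and which of $<,=,>$ holds between any two of the vertices $v\cdot w$. We write $u\equiv_rv$ if $u$ and $v$ have the same $r$-view.*

There are finitely many $r$-views, and a vertex learns its own in $r$ rounds. Equations between short words, and adjacencies between their endpoints, transfer between vertices with the same view. In particular, whenever $u\cdot w$ is defined:

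- **(V1)** If $u\equiv_rv$ and $|w|\le r$, then $u\cdot w\equiv_{r-|w|}v\cdot w$.
- **(V2)** If $u\equiv_{2|w|}v$ and $u\cdot w=v\cdot w$, then $u=v$.

For (V2), let $w'$ retrace the walk from $u$. Then $u\cdot ww'=u$, and so $v\cdot ww'=v$.

### 4.2. THE ALGORITHM

Fix $r\ge10$, and call the $r$-view of a vertex its *color*. A *pattern* consists of an $(r+2)$-view $\tau$, a nonempty set $B$ of words of length at most 2, and a word $h$ of length at most 4. Its *roots* are the vertices with view $\tau$. We require that at a root $v$ all these words are defined, and that the vertices $v\cdot w$, $w\in B$, have distinct colors. This requirement depends only on $(\tau,B,h)$.

A root $v$ *proposes* the set $S(v)=\{v\cdot w:w\in B\}$. By (V1), all proposals contain the same colors. They are also pairwise disjoint: if $v\cdot w=v'\cdot w'$, then comparing colors gives $w=w'$, and (V2) gives $v=v'$.

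Call roots $v,v'$ *linked* if $v'=v$, $v'=v\cdot h$ or $v=v'\cdot h$. By (V2), the map $v\mapsto v\cdot h$ is injective on roots.

**DEFINITION 2.** *The **profit** of a root $v$ in a clustering $P$ is*
$$\pi(v)=\sigma(S(v))-\sum_{x\in S(v)}\ \sum_{y\in P(x)\setminus\{x\}}\omega(x,y)\,\sigma(x,y).$$
*Here $\omega(x,y)=\frac12$ in the following two cases, and $\omega(x,y)=1$ otherwise:*

- *$xy$ is negative and the color of $y$ occurs in $S(v)$;*
- *$xy$ is positive and $y\in S(v')$ for a root $v'$ linked to $v$.*

Linked roots share the cost of breaking a positive pair. To make this safe, they will act only in long runs. Put $L=8\Delta^3$ and $D=4L+20$. The number $K=K(\Delta)$ is chosen later.

**Algorithm Lockstep:**

1. Output every component that is a clique as one cluster. On the other components, start with the clustering $P_0$ into singletons, and let $r_0=10$.
2. For $k=0,\dots,K-1$, run phase $k$. Take $r=r_k$, and for each pattern in a fixed order:

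   a) Compute the profits of all roots in the current clustering.

   b) Let a root *move* if it belongs to a sequence $v_1,\dots,v_L$ of roots of positive profit with $v_{i+1}=v_i\cdot h$. The sequence may be constant.

   c) Simultaneously for all moving roots $v$, remove $S(v)$ from the current clusters and make it a new cluster.

   Call the clustering at the end of the phase $P_{k+1}$.
3. Output $P_K$.

Partners are always within distance 4, so the cluster of $x$ is described by the set of words $w$ of length at most 4 with $x\cdot w\in P(x)$. Each step computes these descriptions from the views and previous descriptions within a bounded distance, and each phase has finitely many steps. We can therefore choose $r_{k+1}\ge r_k+D$, depending only on Δ and $k$, so that

- **(V3)** in every $P_k$, the description of the cluster of $x$ is a function of the $r_k$-view of $x$.

Thus *Lockstep* is an $r_K$-round algorithm, and $r_K$ depends only on Δ.

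**LEMMA 4.** *If $Z$ is the set of moving roots in a step, the number of mistakes falls by at least $|Z|/4$.*

*Proof:* Let $U=\bigcup_{v\in Z}S(v)$. For an unordered pair of partners meeting $U$, let $\Omega(x,y)$ be the total weight $\omega$ that it receives in the profits of the moving roots. By (1), the decrease is
$$\sum_{v\in Z}\pi(v)+\sum_{\{x,y\}}(\Omega(x,y)-1)\,\sigma(x,y).$$
Profits are multiples of $\frac12$, so the first sum is at least $|Z|/2$.

A negative pair has $\Omega\le1$, because if both ends are in $U$, each gives it weight $\frac12$. A positive pair has $\Omega\ge1$ unless its ends lie in the proposals of two linked roots of which just one moves. In that case $\Omega=\frac12$.

If $h$ fixes the roots, this exception cannot occur. Otherwise $h$ increases every root or decreases every root, so $Z$ splits into maximal paths $v,v\cdot h,\dots$, each with at least $L$ roots. The exception occurs only at their at most $2|Z|/L$ ends. A proposal meets at most $\Delta(\Delta^2+1)\le2\Delta^3$ edges. The second sum is therefore at least $-2\Delta^3|Z|/L=-|Z|/4$. □

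**DEFINITION 3.** *A cluster $A$ of OPT is **quiet** in phase $k$ if:*

- ***(Q1)** any two vertices within distance 4 of $A$ that have the same $r_k$-view also have the same $(r_k+D)$-view;*
- ***(Q2)** no root within distance $D$ of $A$ moves during the phase.*

**LEMMA 5.** *In some phase, all but $O_\Delta(n/K)$ clusters of OPT are quiet. The implied constant does not depend on $K$.*

*Proof:* A pair violating (Q1) is at distance at most 10, and there are $O_\Delta(n)$ such pairs. Since $r_{k+1}\ge r_k+D$, each violates (Q1) in at most one phase. By Lemma 4, there are at most $4|E|$ moves over all phases. Each violating pair and each move affects $O_\Delta(1)$ clusters. Now average over the phases. □

The following lemma is proved in the next section.

**LEMMA 6.** *If $A$ is quiet in phase $k$, and $g$ is computed in $P_k$, then*
$$\sum_{x\in A}(\deg x-g(x))\le\Big(\rho-\frac1{3\Delta}\Big)c(A).$$

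**THEOREM 7.** *For every $\Delta\ge2$ there is a $K$ such that Lockstep makes at most $(\rho-\frac1{4\Delta})m_{\rm OPT}$ mistakes on every graph of maximum degree at most Δ. It is deterministic, and its number of rounds depends only on Δ.*

*Proof:* Components can be treated separately, and cliques incur no mistakes. So assume that $G$ is connected and not complete. Every cluster of OPT then has $c(A)\ge1$, and Lemma 1 gives $m_{\rm OPT}\ge n/(4\Delta+2)$.

Take the phase $k$ from Lemma 5. A cluster that is not quiet contributes $O_\Delta(1)$ to $\sum_x(\deg x-g(x))$. By Lemmas 4 and 6 and equation (1),
$$m_{P_K}\le m_{P_k}\le\Big(\rho-\frac1{3\Delta}\Big)m_{\rm OPT}+O_\Delta(n/K).$$
For large enough $K=K(\Delta)$, the last term is at most $m_{\rm OPT}/(12\Delta)$. □

## 5. The Cost of a Quiet Cluster

Fix a cluster $A$ that is quiet in phase $k$, and write $r=r_k$ and $P=P_k$. Fix a vertex $o\in A$. For each $x\in A$, choose words $\alpha_x,\beta_x$ of length at most 2 with
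$$x\cdot\alpha_x=o,\qquad o\cdot\beta_x=x.$$
In this section, a root is a vertex with the same $(r+2)$-view as $o$.

**LEMMA 8.** *Let $S\subseteq A$ be nonempty with distinct colors. Let $h$ be a word of length at most 4 such that $o\cdot h$ has the color of $o$. For the pattern with this $h$ and $B=\{\beta_x:x\in S\}$, we have $\pi(o)\le0$ in $P$.*

*Proof:* By (Q1), $o\equiv_{r+D}o\cdot h$. Applying (V1) to the powers of $h$ shows that $o,o\cdot h,\dots,o\cdot h^{L-1}$ are defined and have the same $(r+20)$-view. By (V3), this view determines their profit in $P$.

The clusters meeting their proposals lie within distance $4L+2$ of $o$. By (Q2), these clusters are unchanged when the pattern is processed. A positive profit would therefore make $o$ move, contrary to (Q2). □

### 5.1. CLASSES OF INDISTINGUISHABLE VERTICES

Partition $A$ by color into *classes*. For $x,x'$ in the same class, put
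$$T(x,x')=x'\cdot\alpha_x.$$
Informally, this is where $o$ goes when $x$ is shifted to $x'$. It is a root, by (Q1) and (V1), and it equals $o$ only if $x=x'$, by (V2). Transferring the equation $x\cdot\alpha_x\beta_x=x$ to $x'$ gives
$$T(x,x')\cdot\beta_x=x'.\tag{2}$$

Define $x\prec x'$ if $T(x,x')>o$. This says that $z\cdot\alpha_x>z\cdot\alpha_{x'}$ for $z=x'$, and hence for every $z$ in the class. So $\prec$ is a linear order on each class. It need not be the order of the identifiers.

For classes $X,Y$, possibly equal, call $i$ an *$(X,Y)$-port* if $x\cdot i$ has the color of $Y$ for $x\in X$. By (Q1), this does not depend on $x$. The *bundle* of the port is the set of pairs $(x,x\cdot i)$ in $X\times Y$, which may be empty. The bundles partition the positive pairs of $X\times Y$.

**LEMMA 9.** *There are equally many $(X,Y)$-ports and $(Y,X)$-ports. If $(x,y)$ and $(x',y')$ lie in one bundle, then $T(x,x')=T(y,y')$. In particular, every bundle is a matching that is increasing with respect to $\prec$.*

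*Proof:* Let $i$ be an $(X,Y)$-port, take $x\in X$, and choose $j$ with $x\cdot ij=x$. Apply (Q1) to $x\cdot i$ and any $y\in Y$. It shows that $j$ is a $(Y,X)$-port and that $y\cdot ji=y$. Thus $j$ determines $i$, and the first claim follows by symmetry.

If $y=x\cdot i$, then $x\cdot i\alpha_y=o=x\cdot\alpha_x$. Transferring this equation to $x'$ gives $y'\cdot\alpha_y=x'\cdot\alpha_x$, which is the second claim. □

**LEMMA 10.** *The members of any cluster of $P$ have distinct colors. For distinct classes $X,Y$ and $x\in X$, let $\gamma_{XY}=\sigma(x,y)$ if $x$ has a partner $y$ with the color of $Y$, and let $\gamma_{XY}=0$ otherwise. Then $\gamma_{XY}$ and $g(x)$ do not depend on $x\in X$, and $\gamma_{XY}=\gamma_{YX}$.*

*Proof:* If two members of a cluster have the same color, then by (V3) the same word leads from both to its smallest member. By (V2) they are equal.

Let $u,u'$ have the same color and lie within distance 4 of $A$. By (V3) and (Q1), the map $u\cdot w\mapsto u'\cdot w$ is a bijection from the partners of $u$ to those of $u'$ that preserves colors and labels. Apply this first to two members of $X$. Then apply it to a member of $Y$ and a partner of $x$ with the color of $Y$. □

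Write $g_X$ for the common value of $g$ on $X$. Let $z_X$ count the edges from $X$ to vertices whose color does not occur in $A$. Then
$$g_X\le\sum_{Y\ne X}\gamma_{XY}+\frac{z_X}{|X|}.\tag{3}$$

### 5.2. WHAT THE LOCAL SEARCH GUARANTEES

The *direction* of a class $\{x\prec x'\}$ of size two is the vertex $T(x,x')$. Choose a most frequent direction $o^+$. Call a class of size two *major* if it has this direction, and *minor* otherwise. Fix a word $h$ of length at most 4 with $o\cdot h=o^+$. If there is no class of size two, let $h$ be empty.

For a major class we have $x'\cdot\alpha_{x'}h=x'\cdot\alpha_x$, which transfers to $T(x',x)\cdot h=o$. Since $h$ is injective on roots, $T(x',x)$ is the same root $o^-$ for all major classes. Both $o^+$ and $o^-$ are linked to $o$.

For distinct classes $X,Y$, the *top pair* consists of their $\prec$-maxima and the *bottom pair* of their minima. Let $s_{XY}$ be the average of the labels of these two pairs. Say that $X$ and $Y$ *meet* if some member of $X$ has a partner in $Y$.

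**LEMMA 11.** *There are numbers $d_{XY}$ such that every family $\mathcal U$ of classes satisfies*
$$\sum_{X\in\mathcal U}g_X\ge\sum_{\{X,Y\}\subseteq\mathcal U}(s_{XY}+d_{XY}).\tag{4}$$
*In particular, $g_X\ge0$. If $\gamma_{XY}\le0$ then $d_{XY}=\gamma_{XY}$, and if $\gamma_{XY}=1$ then $d_{XY}\ge0$. Moreover, if $\gamma_{XY}=1$ and the classes meet, then:*

*(a) $d_{XY}\ge\frac12$ if their sizes are 1 and 2;*

*(b) $d_{XY}=1$ if each of them is a singleton or major.*

*Proof:* Let $S$ consist of the maxima of the classes in $\mathcal U$, or of their minima. Lemma 8 gives
$$\sum_{X\in\mathcal U}g_X\ge\sigma(S)+\sum_{x\in S}\ \sum_{y\in P(x)\setminus\{x\}}(1-\omega(x,y))\,\sigma(x,y).$$
A term vanishes unless the color of $y$ occurs in $S$. A pair of classes has two terms if $\gamma_{XY}\ne0$, and none otherwise. Let $d_{XY}$ be their sum, averaged over the two choices of $S$. This does not depend on $\mathcal U$, and everything except (a) and (b) follows from Definition 2.

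For (a), one choice of $S$ contains both partners, and for that choice both weights are $\frac12$.

For (b), fix either choice of $S$, and let $x\in X$ and $y\in Y$ be its members. Let $x_1\in X$ and $y_1=x_1\cdot i\in Y$ be partners. The relevant partner of $x$ is $x\cdot i$. Transferring $x_1\cdot i=x_1\cdot\alpha_{x_1}\beta_{y_1}$ to $x$ gives
$$x\cdot i=T(x_1,x)\cdot\beta_{y_1}.$$
There are three cases.

- If $y_1=y$, then $x\cdot i$ lies in the proposal of $T(x_1,x)$.
- If $x_1=x$, then $x\cdot i=y_1$, which lies in the proposal of $T(y,y_1)$ by (2).
- Otherwise both classes are major, and $x,y$ are both maxima or both minima. Then $T(x_1,x)=T(y_1,y)$, so $x\cdot i=y\in S$ by (2).

In each case $x\cdot i$ lies in the proposal of $o$, $o^+$ or $o^-$, so its weight is $\frac12$. The same holds with $X$ and $Y$ exchanged. □

### 5.3. WHAT SYMMETRY COSTS THE OPTIMUM

**LEMMA 12.** *Let $X,Y$ be linearly ordered sets of sizes $a\le b$. Suppose that the positive pairs of $X\times Y$ are $M$ in number and form a union of $e$ increasing matchings. Put*
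$$\Phi=2\rho(2M-ab)-\sqrt2\,e(a+b),\qquad t=\tfrac{2-\sqrt2}4(a+b),\qquad\theta=(t-\lfloor t\rfloor)(\lceil t\rceil-t).$$
*Let $\nu=1$ if $t\le a-1$ and the top pair is negative, and $\nu=0$ otherwise. Then*
$$\Phi\le\begin{cases}\rho\,\big(4\theta-\frac12(b-a)^2-4\nu\big)&\text{if }t\le a,\\-2\rho ab&\text{if }t>a.\end{cases}$$
*In particular $\Phi\le\rho$, since $\theta\le\frac14$.*

*Proof:* Let $0\le j\le a$ be an integer. In an increasing matching, all pairs after the first $j$ avoid the lowest $j$ elements of both sets. Hence
$$M\le je+(a-j)(b-j).$$
The bound improves by one if $j<a$ and the top pair is negative.

Note that $\Phi=4\rho(M-te-ab/2)$. If $t>a$, take $j=a$. Otherwise average the bounds for $j=\lfloor t\rfloor$ and $j=\lceil t\rceil$ so that $j$ has mean $t$, and hence variance $\theta$. This gives
$$M-te\le(a-t)(b-t)+\theta-\nu=\frac{ab}2-\frac{(b-a)^2}8+\theta-\nu.\qquad\square$$

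For distinct classes, let $\Phi_{XY}$ be this quantity for their bundles, including the empty ones. Exactly $e(a+b)-2M$ edges leave $A$ from one of the two classes toward the color of the other. Also,
$$\Phi_{XY}=2M-2\rho(ab-M)-\sqrt2\,\big(e(a+b)-2M\big).$$
For a single class of size $a$ with $e$ ports to its own color, put
$$\Phi_X=2\,\mathrm{pos}(X)-2\rho\,\mathrm{neg}(X)-\sqrt2\,\big(ea-2\,\mathrm{pos}(X)\big).$$
Since $\sum_{x\in A}\deg x-\rho c(A)=2\,\mathrm{pos}(A)-2\rho\,\mathrm{neg}(A)-\sqrt2\,\mathrm{cut}(A)$, we have
$$\sum_{x\in A}\deg x-\rho\,c(A)=\sum_{\{X,Y\}}\Phi_{XY}+\sum_X\Phi_X-\sqrt2\sum_Xz_X.\tag{5}$$

Clearly $\Phi_X\le0$ for a singleton. For a larger class, apply Lemma 12 to $X\times X$, adding the diagonal as one more matching. Then $\Phi=2\Phi_X+2a$, so
$$\Phi_X\le\rho/2-|X|\le-|X|/3\qquad\text{when }|X|\ge2.\tag{6}$$

### 5.4. COMBINING THE BOUNDS

Call a class *large* if it has at least four members. Let $W_{XY}=2\rho$ if both classes are large, and $W_{XY}=\rho$ otherwise. Define
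$$q_X=\begin{cases}\sqrt2&X\text{ is a singleton},\\1.2&X\text{ is major},\\0.52&X\text{ is minor or has size 3},\\\rho/2&X\text{ is large}.\end{cases}$$
For a pair of distinct classes, omitting the subscripts $XY$, put
$$F=\Phi+W(1-s),\qquad\mu=W(1+d)-(q_X+q_Y)\gamma.$$

**LEMMA 13.** *We have $F-\mu\le F_0-\mu_0$, where $F_0$ and $\mu_0$ are as follows.*

| Classes | $F_0$ | $\mu_0$ |
|---|---|---|
| sizes 1, 1 | 2 | 2 |
| sizes 1, 2 | 1.18 | 1.68 |
| both major | 2.35 | 2.4 |
| both minor, same direction | 2.35 | 1.04 |
| sizes 2, 2, different directions | −2.48 | 0.69 |
| sizes 2, 3 | 0.69 | 0.69 |
| sizes 3, 3 | 1.03 | 1.04 |
| both large | $\rho$ | $\rho$ |
| all other pairs | −0.97 | −0.21 |

*Proof:* Let the sizes be $a\le b$. We first show that $F\le F_0$. Let $F'=\Phi+2W$ if the top pair is negative, and $F'=\Phi$ otherwise. Then $F$ is the average of $F'$ and its analogue for the reversed orders, so it suffices to bound $F'$.

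*Case 1: $b-a\ge3$.* Lemma 12 gives $\Phi\le-3.5\rho$. Hence $F'\le\rho/2$ if both classes are large, and $F'\le-1.5\rho$ otherwise.

*Case 2: $a\ge2$ and $b-a\le2$.* Here $t\le a-1$ and $2W\le4\rho$, so
$$F'\le\rho\big(4\theta-\tfrac12(b-a)^2\big).$$
This is at most $\rho$ always, and at most $-\rho$ if $b-a=2$. For sizes $(2,2)$, $(2,3)$ and $(3,3)$ it equals $8-4\sqrt2$, $12-8\sqrt2$ and $18-12\sqrt2$, respectively. For $(3,4)$ we have $\theta<0.0245$, so it is below $-0.97$.

*Case 3: $a=1$ and $b\le3$, or sizes $(2,2)$ with different directions.* By Lemma 9, each bundle has at most one pair. So $e\ge M$, and
$$\Phi\le\big(4\rho-\sqrt2(a+b)\big)M-2\rho ab.$$
Use $M\le ab$, or $M\le ab-1$ when the top pair is negative. For sizes $(1,1)$, $(1,2)$, $(1,3)$ and $(2,2)$, this bounds $F'$ by $2$, $4-2\sqrt2$, $4-4\sqrt2$ and $6-6\sqrt2$, respectively. The column $F_0$ follows.

We turn to $\mu$. Let $d_0=1$ if each class is a singleton or major, $d_0=\frac12$ for a singleton and a minor class, and $d_0=0$ otherwise. Suppose first that $d\ge d_0$ in case $\gamma=1$. Considering $\gamma=0,-1,1$ in turn gives
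$$\mu\ge\min\{W,\ q_X+q_Y,\ W(1+d_0)-q_X-q_Y\}.$$
Substituting the values of $q$ shows that this is at least $\mu_0$. For the last row, use $q_X+q_Y\le\sqrt2+\rho/2$.

It remains to consider $\gamma=1$ and $0\le d<d_0$. Then $W=\rho$, so $\mu\ge\mu_0-\rho$. By Lemma 11 the classes do not meet, so the port leading to the partners has an empty bundle. Our bound on $F$ remains valid after deleting that bundle. Therefore $F\le F_0-\sqrt2(a+b)\le F_0-\rho$, and the claim holds again. □

*Proof of Lemma 6:* Suppose first that all classes are singletons. Subtracting the sum of the inequalities (3) from twice (4) gives
$$\sum_{x\in A}g(x)\ge2\sigma(A)-2\sum_{\{X,Y\}}(\gamma_{XY}-d_{XY})-\sum_Xz_X.$$
By Lemma 11, $\gamma_{XY}-d_{XY}$ is zero unless $\gamma_{XY}=1$ and the classes do not meet. In that case it is at most 1, and the pair accounts for two edges leaving $A$ that are not counted by any $z_X$. So the right side is at least $2\sigma(A)-\mathrm{cut}(A)$. It follows that
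$$\sum_{x\in A}(\deg x-g(x))\le2\,\mathrm{neg}(A)+2\,\mathrm{cut}(A)\le2c(A),\tag{7}$$
which is stronger than required.

Now suppose that some class has at least two members. Add $\rho$ times (4) for all classes to $\rho$ times (4) for the large classes. We have $g_X\ge0$ and $|X|+q_X\ge\rho$ for every class, and $|X|+q_X\ge2\rho$ for large classes. Hence
$$\sum_X(|X|+q_X)\,g_X\ge\sum_{\{X,Y\}}W_{XY}(s_{XY}+d_{XY}).$$
Since $0\le q_X\le\sqrt2\,|X|$, inequality (3) gives
$$\sum_Xq_Xg_X\le\sum_{\{X,Y\}}(q_X+q_Y)\gamma_{XY}+\sqrt2\sum_Xz_X.$$
Combining these with (5), we obtain
$$\sum_{x\in A}(\deg x-g(x))-\rho\,c(A)\le\sum_X\Phi_X+\sum_{\{X,Y\}}(F_{XY}-\mu_{XY}).\tag{8}$$

Only the fourth row of the table can contribute a positive amount, at most 1.31 per pair. Each pair of a major and a minor class contributes at most $-3.17$. A direction shared by $m$ minor classes gives $\binom m2$ pairs of the first kind and at least $m^2$ of the second, because $o^+$ is most frequent. So these pairs contribute at most zero in total.

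By (6), each class of size at least two contributes at most $-|X|/3$. Fix one such class. By the second and last rows of the table, its pair with each singleton class contributes at most $-\frac12$. The right side of (8) is therefore at most $-|A|/3$, which is at most $-c(A)/(3\Delta)$ by Lemma 1. □

## 6. Extensions

The same analysis shows that the number of rounds in Theorem 3 has the right order. Once symmetry is broken, we recover the factor 2 of sequential local search.

**THEOREM 14.** *For fixed Δ and $\varepsilon>0$, a deterministic algorithm achieves ratio $2+\varepsilon$ in $O(\log^* n)$ rounds on graphs of maximum degree at most Δ.*

*Proof:* In $O(\log^* n)$ rounds, the algorithm of Linial (1992) assigns tags from a set of size $O_\Delta(1)$ so that distinct vertices within distance 2 have different tags. Run *Lockstep* with views that also record the tag of each vertex $v\cdot w$. Properties (V1)–(V3) and all the proofs remain valid. By Lemma 1, every class is now a singleton. So (7) can replace Lemma 6 in the proof of Theorem 7, with $K$ depending on Δ and $\varepsilon$. □

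For $\Delta\ge6$ we have $\rho-\rho/\Delta>2$. Every ratio strictly between these two numbers therefore has deterministic round complexity $\Theta(\log^* n)$.

## 7. Conclusions

We have shown that on graphs of maximum positive degree Δ, the best ratio of a deterministic algorithm whose number of rounds is independent of $n$ is $1+\sqrt2-\Theta(1/\Delta)$. In particular, no refinement of *Cautious* that is deterministic and uses a constant number of rounds can guarantee a ratio below $1+\sqrt2$ on all graphs.

Our upper bound needs the number of rounds to grow with Δ. We do not know whether ratio $1+\sqrt2+\varepsilon$ can be achieved deterministically in a number of rounds depending only on $\varepsilon$. It would also be interesting to find the exact ratio for each Δ.
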